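\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}

\title{The degree of the central curve in semidefinite programming via Jacobi's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The central curve of a semidefinite program is the smallest algebraic curve containing its central path. A theorem of Ho\c{s}ten, Shankar, and Torres says that, for generic cost and right-hand side, its degree is the maximum likelihood degree of a linear concentration model, and that for generic constraints this is the degree of a reciprocal variety. We obtain both equalities from one lemma, whose proof uses Jacobi's formula three times and Cramer's rule once. We also prove that the central path is Zariski dense in the curve defined by its equations, which the original argument assumes.
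\end{abstract}

\section{Introduction}

Write $\cS^m_\R$ and $\cS^m_\C$ for the real and complex symmetric matrices of size $m$, and put $N=\binom{m+1}{2}$ and $\langle Y,Z\rangle=\Tr(YZ)$. Matrices $C,A_1,\ldots,A_d\in\cS^m_\R$ and a vector $b\in\R^d$ define the semidefinite program
\begin{equation}\label{eq:SDP}
\begin{split}
\text{minimize } & \langle C,X\rangle\\
\text{subject to } & \langle A_i,X\rangle=b_i,\quad i=1,\ldots,d,\\
& X\succeq 0.
\end{split}
\end{equation}
We take the $A_i$ linearly independent, since otherwise a generic $b$ is infeasible. We also take $d<N$, since for $d=N$ the constraints determine $X$ and all degrees below equal $1$. Adding the barrier $-\lambda\log\det X$ to the cost leads to the Karush--Kuhn--Tucker (KKT) equations
\begin{equation}\label{eq:KKT}
\lambda X^{-1}=C-\sum_{i=1}^d y_iA_i,\qquad \langle A_i,X\rangle=b_i,\quad i=1,\ldots,d.
\end{equation}
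When \eqref{eq:SDP} and its dual are strictly feasible, these have a unique positive definite solution $X(\lambda)$ for each $\lambda>0$, which depends continuously on $\lambda$. This is the \emph{central path}. Its existence is understood whenever we speak of the central curve.

\begin{definition}
The \emph{central curve} $\mathcal{C}_{SDP}(C,\{A_i\},b)$ is the Zariski closure of $\{X(\lambda):\lambda>0\}$ in $\cS^m_\C$.
\end{definition}

In \cite{HST} the closure is taken in the variables $(X,y)$ and then projected to $X$. That gives a dense subset of the same curve, so the degree is the same.

De Loera, Sturmfels, and Vinzant \cite{DSV} determined this degree for linear programs. For semidefinite programs the answer is a maximum likelihood degree (ML degree), a notion recalled in Section~\ref{sec:degree}. We write $\phi(m,k)$ for the ML degree of a generic $k$-dimensional subspace of $\cS^m_\C$. The \emph{reciprocal variety} $\cL^{-1}$ of a subspace $\cL$ is the Zariski closure of the set of inverses of its invertible elements.

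\begin{theorem}[{\cite[Theorem 2.2]{HST}}]\label{thm:main}
Fix $A_1,\ldots,A_d$, let $C$ and $b$ be generic, and put $\cL=\spn\{C,A_1,\ldots,A_d\}$. Then the degree of $\mathcal{C}_{SDP}(C,\{A_i\},b)$ is the ML degree of $\cL$. When the $A_i$ are generic too, this degree, denoted $\psi_{SDP}(m,d)$, satisfies
\[
\psi_{SDP}(m,d)=\deg\cL^{-1}=\phi(m,d+1).
\]
\end{theorem}

Ho\c{s}ten, Shankar, and Torres observed that \eqref{eq:KKT} and one more equation $\langle C,X\rangle=t$ are the likelihood equations of $\cL$. We keep this observation. To deduce the theorem from it, their short proof relies on three facts.
\begin{enumerate}
\item[(a)] The degree of the curve can be counted on the hyperplane $\langle C,X\rangle=t$.
\item[(b)] The ML degree of a generic $\cL$ equals $\deg\cL^{-1}$.
\item[(c)] The equations \eqref{eq:KKT} define the central curve, with no extra components.
\end{enumerate}
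In \cite{HST}, fact (a) is attributed to the genericity of $C$. But the curve depends on $C$, and Example~\ref{ex} shows that this reason is not sufficient. Fact (b) is quoted from Sturmfels and Uhler \cite[Theorem 2.3]{SU}, who use the Rees algebra of the ideal of submaximal minors and Cohen--Macaulayness. Other proofs of (b) use Teissier's idealistic Bertini theorem (\cite[Corollary 2.6]{MMW}, \cite[Section 3]{JKW}) or the coisotropic hypersurfaces of determinantal varieties \cite{JKW}. These proofs concern fully generic subspaces, so they do not give (a) for special $A_i$. Fact (c) is used without comment. We know of no earlier proof of (a) or (c) for arbitrary $A_i$.

Our simplification is to treat (a) and (b) as two cases of one statement, Theorem~\ref{thm:slice}, and to prove it directly by differentiating $\det X$. None of the results just listed is needed. Differentiating along an arc with respect to generic parameters is an idea we take from Teissier's work on polar varieties \cite{Tei}. The final count by a linear projection is the one in \cite[Theorem 5.5]{MSUZ} and \cite[Theorem 1.1]{JKW}.

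If the central curve is described by the KKT equations, as it is throughout the proof in \cite{HST}, then Section~\ref{sec:degree} is the whole proof. Section~\ref{sec:irr} has no counterpart in \cite{HST}. It proves (c), so that the theorem holds for the closure of the real central path.

\section{Central Curves and Linear Concentration Models}\label{sec:degree}

All spans are now complex. The \emph{ML degree} of a subspace $\cL\subseteq\cS^m_\C$, or of the linear concentration model it defines, is the number of invertible $X\in\cS^m_\C$ with
\begin{equation}\label{eq:ML}
X^{-1}\in\cL,\qquad X-S\in\cL^\perp
\end{equation}
for generic $S$. Here ``generic'' means outside a proper algebraic subset. In an algebraic family, conditions on the dimension, degree, cardinality, or irreducibility of the members are constructible. Hence such a condition holds generically as soon as it holds for a Zariski dense set of data.

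\subsection{Slices of the reciprocal variety}

We allow several cost matrices $C_1,\ldots,C_k$, where $k\ge1$, $d\ge0$, and $d+k\le N$. Put
\begin{align*}
\cL&=\spn\{A_1,\ldots,A_d,C_1,\ldots,C_k\},\\
V&=\{X\in\cS^m_\C \text{ invertible}\,:\,X^{-1}\in\cL,\ \langle A_i,X\rangle=b_i \text{ for } i=1,\ldots,d\}.
\end{align*}
Let $\overline V$ be the closure of $V$ in $\mathbb{P}^N$, with homogeneous coordinates $[x_0:X]$. Call $(C_1,\ldots,C_k,b)$ \emph{very general} if the numbers $b_i$ and $(C_j)_{pq}$, $p\le q$, are algebraically independent over the field $\mathbb{F}$ generated over $\mathbb{Q}$ by the entries of the $A_i$. Since $\mathbb{F}$ is countable, such data are Zariski dense.

For very general data, the partial derivative with respect to any one of these numbers extends to a derivation of $\C$ that vanishes on $\mathbb{F}$. Indeed, the numbers are part of a transcendence basis of $\C$ over $\mathbb{F}$, and derivations extend to algebraic extensions in characteristic zero. We let these derivations act coefficientwise on the field $\C((s))$ of formal Laurent series. The symbol $O(s^r)$ denotes a series, or a matrix of series, of order at least $r$.

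\begin{lemma}\label{lem:key}
For very general data, the linear forms $x_0,\langle C_1,X\rangle,\ldots,\langle C_k,X\rangle$ have no common zero on $\overline V$.
\end{lemma}

\begin{proof}
Suppose that $[0:X_0]$ is a common zero. Parametrize a branch of a curve in $V$ that tends to this point. This gives a matrix $X=s^{-e}X_0+O(s^{1-e})$ with $e\ge1$ and series $u_i,z_j\in\C((s))$ such that
\[
X^{-1}=\sum_i u_iA_i+\sum_j z_jC_j,\qquad \langle A_i,X\rangle=b_i,\qquad t_j:=\langle C_j,X\rangle=O(s^{1-e}).
\]
Let $\partial$ be one of the partial derivatives above, or $s\frac{d}{ds}$. Then $\partial A_i=0$, so Jacobi's formula and the product rule give
\begin{equation}\label{eq:Jacobi}
\frac{\partial\det X}{\det X}=\langle X^{-1},\partial X\rangle
=\sum_i u_i\,\partial b_i+\sum_j z_j\,\partial t_j-\sum_j z_j\langle\partial C_j,X\rangle .
\end{equation}
Since $\partial$ never lowers the order of a series, the left side is $O(1)$. We make three choices of $\partial$.

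\emph{The cost.} We claim that all $z_j$ are $O(s^e)$. If they are not all zero, let $z_l$ have the least order $r$. Choose $p\le q$ with $(X_0)_{pq}\ne0$, and differentiate with respect to $(C_l)_{pq}$. In \eqref{eq:Jacobi} the first sum is zero and the second is $O(s^{r+1-e})$. The third is $z_lX_{pq}$ or $2z_lX_{pq}$, which has order exactly $r-e$. Hence $r\ge e$, as claimed. It follows that the second sum is $O(s)$ for each of our derivations.

\emph{The right-hand side.} Differentiate with respect to $b_i$. Then \eqref{eq:Jacobi} reads $O(1)=u_i+O(s)$. So all $u_i$ are $O(1)$, and therefore $X^{-1}=O(1)$.

\emph{The parameter.} Take $\partial=s\frac{d}{ds}$. The right side of \eqref{eq:Jacobi} is $O(s)$, while the constant term of the left side is the order of $\det X$. So this order is zero.

Cramer's rule now gives $X=\det X\cdot\adj(X^{-1})=O(1)$, contradicting $e\ge1$.
\end{proof}

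\begin{theorem}\label{thm:slice}
Fix $A_1,\ldots,A_d$ and let $C_1,\ldots,C_k,b$ be generic. Then every component of $V$ has dimension $k$, and $\deg\overline V$ is the ML degree of $\cL$.
\end{theorem}

\begin{proof}
By constructibility we may assume the data very general. The set $V$ is cut out by $d$ equations from an irreducible variety of dimension $d+k$, so its components have dimension at least $k$. By Lemma~\ref{lem:key}, the center of the linear projection
\[
\overline V\longrightarrow\mathbb{P}^k,\qquad [x_0:X]\longmapsto[x_0:\langle C_1,X\rangle:\cdots:\langle C_k,X\rangle]
\]
does not meet $\overline V$. The projection is therefore finite, all components have dimension $k$, and a generic fiber consists of $\deg\overline V$ distinct points \cite[Chapters 2 and 5]{Mum}. These points lie in $V$, because $\overline V\setminus V$ has dimension less than $k$.

The points of $V$ over $[1:t_1:\cdots:t_k]$ are the solutions of \eqref{eq:ML} for any $S$ with $\langle A_i,S\rangle=b_i$ and $\langle C_j,S\rangle=t_j$. Choose the $t_j$ algebraically independent over the field generated by all the data. Then $(b,t)$ lies on no proper subvariety defined over the field generated by the entries of the $A_i$ and $C_j$. So the number of solutions is the ML degree of $\cL$.
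\end{proof}

\subsection{Degree of the central curve}

Take $k=1$ and $C_1=C$. The points of $V$ are the matrices $X$ that solve \eqref{eq:KKT} for some complex $y$ and $\lambda\ne0$, together with the points of $V$ where $X^{-1}\in\spn\{A_i\}$. Matrices with inverse in $\spn\{A_i\}$ form a family of dimension at most $d$, so only finitely many lie over a generic $b\in\C^d$. Thus $\overline V$ is the curve defined by the KKT equations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:slice} with $k=1$, the curve defined by the KKT equations has degree equal to the ML degree of $\cL$. By Proposition~\ref{prop:irr} below, it is irreducible and is the central curve. This proves the first assertion.

For every linearly independent choice of real $A_i$, the pairs $(C,b)$ that have a central path form a nonempty Euclidean open set. So the irreducibility and the degree formula hold for a Zariski dense set of triples $(\{A_i\},C,b)$, and hence for generic triples. Now apply Theorem~\ref{thm:slice} with no constraints, taking $C,A_1,\ldots,A_d$ as the $k=d+1$ cost matrices. Then $V$ is dense in the cone $\cL^{-1}$, so $\deg\cL^{-1}$ is the ML degree of $\cL$. This is $\phi(m,d+1)$ by definition.
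\end{proof}

Lemma~\ref{lem:key} uses the genericity of $b$ as well as that of $C$. The next example, which concerns only the equations, shows that this cannot be avoided.

\begin{example}\label{ex}
Choose the constraints so that they define the affine space of matrices
\[
X=\begin{pmatrix} x_1&0&0&0\\ 0&x_2&x_3&0\\ 0&x_3&0&1\\ 0&0&1&x_1\end{pmatrix},
\qquad \det X=-(x_1x_2+x_1^2x_3^2).
\]
Up to scale and an additive constant, a generic cost is $\alpha x_1+x_2+\beta x_3$. The KKT equations say that the gradient of $\det X$ is parallel to $(\alpha,1,\beta)$. They define the conic
\[
x_2=\alpha x_1-\frac{\beta^2}{2x_1},\qquad x_3=\frac{\beta}{2x_1}.
\]
On this conic the cost equals $2\alpha x_1$. So a generic level set of the cost meets this curve of degree two in only one point.
\end{example}

\section{Irreducibility of the KKT Curve}\label{sec:irr}

In this section $k=1$ and $\cA=\spn\{A_1,\ldots,A_d\}$. We use two standard devices of interior point theory \cite{NN}: the orthogonality of primal and dual displacements, and rescaling by $X^{1/2}$. We also use that every morphism of complex algebraic varieties is a topological fiber bundle over a dense Zariski open subset of its target \cite[Corollaire 5.1]{Ver}.

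\begin{proposition}\label{prop:irr}
Fix real $A_1,\ldots,A_d$. For generic real $C$ and $b$ that have a central path, the curve $V$ is irreducible and the central path is Zariski dense in it.
\end{proposition}

\begin{proof}
Since $C\notin\cA$, the matrices $X(\lambda)$ are distinct. So the second assertion follows from the first.

If $P\in\cA^\perp$ and $Q\in\cA$ are real and positive semidefinite, then $\Tr(PQ)=0$, so their ranges are orthogonal. Let $U\subseteq\R^m$ be the sum of the ranges of all such $P$. Write matrices in blocks with respect to an orthonormal basis adapted to $U\oplus U^\perp$; empty blocks are allowed. Then every such $P$ is zero outside the block $11$, and every such $Q$ is zero outside the block $22$.

Let $M=\{(X,\lambda)\in\cS^m_\C\times\C:\lambda\det X\det X_{22}\ne0\}$, put $Z=\lambda X^{-1}$, and consider
\[
\pi:M\longrightarrow \cS^m_\C/\cA^\perp\times\cS^m_\C/\cA\cong\C^N,\qquad (X,\lambda)\longmapsto(X,Z).
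\]
The data $b$ and $C$ determine a generic point $p$ of the target, and $\pi^{-1}(p)$ is the set of solutions of \eqref{eq:KKT} in $M$. Pairs with $\det X_{22}=0$ form a family of dimension at most $N$, so only finitely many solutions have been left out. Hence $\pi^{-1}(p)$ has dense image in $V$. Choose a dense Zariski open set $\Omega$ over which $\pi$ is a fiber bundle with smooth fibers, and assume $p\in\Omega$. It suffices to show that every $q\in\pi^{-1}(p)$ lies in the path component of $\pi^{-1}(p)$ that contains the central path.

\emph{Step 1: reach $q$ by moving the data around a loop.} Let $D$ be the affine space of points $p+(E,F)$ with $E,F\in\cS^m_\C$, $E_{22}=0$, and $F_{11}=0$. By the Schur complement formula
\[
X_{11}=\lambda Z_{11}^{-1}+X_{12}X_{22}^{-1}X_{12}^t,
\]
the coordinates $(Z_{11},X_{12},X_{22},\lambda)$ identify $M$ with a Zariski open subset of $\C^{N+1}$. The set $\pi^{-1}(D)$ is given by affine linear conditions on $X_{22}$ and $Z_{11}$. So $\pi^{-1}(D\cap\Omega)$ is Zariski open in a complex affine space, and it contains a path $\gamma$ from $(X(1),1)$ to $q$. Using a linear right inverse of the quotient map, write the loop $\pi\circ\gamma$ as $p+(E(\tau),F(\tau))$, $0\le\tau\le1$. Here $E$ and $F$ are continuous, vanish at $\tau=0,1$, and satisfy $E_{22}=0$ and $F_{11}=0$.

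\emph{Step 2: far along the central path, the loop becomes small.} Put $Z(\lambda)=\lambda X(\lambda)^{-1}$. The matrices $X(\lambda)-X(1)\in\cA^\perp$ and $Z(\lambda)-Z(1)\in\cA$ are orthogonal, so
\[
\langle X(\lambda),Z(1)\rangle+\langle X(1),Z(\lambda)\rangle=m(\lambda+1).
\]
All four matrices are positive definite. Hence $X(\lambda)/\lambda$ and $Z(\lambda)/\lambda=X(\lambda)^{-1}$ are bounded for $\lambda\ge1$. Along a sequence $\lambda\to\infty$ they converge to positive semidefinite matrices $P\in\cA^\perp$ and $Q\in\cA$. With $G=X(\lambda)^{1/2}$ we get, uniformly in $\tau$,
\[
\tilde E:=G^{-1}EG^{-1}\to Q^{1/2}EQ^{1/2}=0,\qquad
\tilde F:=\lambda^{-1}GFG\to P^{1/2}FP^{1/2}=0.
\]
Fix $\lambda$ such that $\|\tilde E\|+\|\tilde F\|\le1/8$ for all $\tau$, in the Frobenius norm.

\emph{Step 3: a small loop has a closed lift.} Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $G\cA G$ and $(G\cA G)^\perp$. These subspaces are spanned by real matrices, so both projections have norm at most $1$. For $H\in\cS^m_\C$ with $\|H\|\le1/4$ put
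\[
X=G(I+H)G,\qquad R(H)=(I+H)^{-1}-I+H=\sum_{n\ge2}(-H)^n.
\]
The real part of $X$ is positive definite, so $(X,\lambda)\in M$. The equation $\pi(X,\lambda)=p+(E,F)$ says that $H-\tilde E\in(G\cA G)^\perp$ and $R(H)-H-\tilde F\in G\cA G$. Equivalently,
\[
H=\Pi\tilde E+\Pi'\bigl(R(H)-\tilde F\bigr).
\]
On the ball $\|H\|\le1/4$, the map $R$ is bounded by $\sum_{n\ge2}4^{-n}=1/12$ and has Lipschitz constant at most $\sum_{n\ge2}n4^{1-n}=7/9$. So the right side is a contraction of this ball into itself. Its fixed point $H(\tau)$ is continuous in $\tau$ and is zero at $\tau=0,1$. This gives a lift of $\pi\circ\gamma$ that starts and ends at $(X(\lambda),\lambda)$.

In a fiber bundle, two lifts of a loop that start in the same path component of the fiber also end in the same path component. Both $\gamma$ and the closed lift start on the central path. Hence the endpoint $q$ of $\gamma$ lies in the component of the central path.
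\end{proof}

\end{document}
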